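\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{Minimax model probabilities under arbitrary collinearity,\\ and the price of penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

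\begin{document}
\maketitle

\begin{abstract}
When a design matrix is collinear, several non-redundant models may explain the same data, and a selection procedure must divide its probability among them. We determine how well this can be done in the Gaussian linear model. For every design, noise level and tolerance $\eps$, the minimax logarithmic loss over $\eps$-admissible means is the logarithm of an effective number of admissible models that predict a common vector, up to universal constants in the loss and in the noise level. No sparsity, eigenvalue or identifiability assumption is needed, and no logarithmic factor is lost. The bound is attained by a tempered posterior whose prior comes from a random walk that refits one model to another, with no penalty on model size. This posterior obeys a local oracle inequality at every mean vector, sparse or not. We also show that on some designs every penalty based on coefficient magnitudes requires a signal that is too large by a factor of order $s^{1/4}$, where $s$ is the largest model size. The exponent $1/4$ is sharp.
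\end{abstract}

\section{Introduction}\label{Intro}

One way to make variable selection meaningful under collinearity is to consider only models in which no covariate is redundant, and to report a probability distribution over them. This is the $\eps$-admissible subsets approach of \citet{WH}, since extended to vector autoregressions by \citet{WXH} and to multivariate responses by \citet{KW}. Williams and Hannig prove that their fiducial probability of the true model tends to one under sparsity and separation conditions. They attribute this to the smallness of the class of admissible models, and they argue that methods based on coefficient magnitudes are ill suited to collinear designs.

Three questions remain. First, how small must the admissible class be, and in what sense? Second, what probability can be guaranteed for the true model when it is not identifiable? This is the situation described by \citet{GG}, and Williams and Hannig study it by simulation. Third, do magnitude-based methods lose anything that better tuning could not recover?

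We answer the first two questions with one quantity. Let $A_M(\eps)$ be the set of means of model $M$ that change by at least $\eps$ when any covariate is dropped and the others are refitted, and put
\[
\cN_\eps(\sigma)=\sup_{u\in\R^n}\sum_M\exp\Big\{-\frac{\dist(u,A_M(\eps))^2}{2\sigma^2}\Big\}.
\]
Our main result is that, for every design matrix and a universal constant $C$,
\begin{equation}\label{headline}
\log\cN_\eps(\sigma)\ \le\ \inf_r\ \sup_M\ \sup_{\mu\in A_M(\eps)}\E_\mu\log\frac1{r(M|Y)}\ \le\ C\log\cN_\eps(C\sigma),
\end{equation}
where $r$ ranges over all data-dependent distributions on models. Thus the total number of models is irrelevant, and so are their dimensions. What matters is how many of them can admissibly predict one vector. The lower bound is a form of Fano's inequality, and the work lies in its converse. The answer to the third question is yes, and we find the exact order of the worst-case loss.

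Earlier work on dependent designs mostly concerns a particular method or the worst design in a class. \citet{Wainwright} gives necessary and sufficient sample sizes for Gaussian designs, expressed through different functionals of the covariance. \citet{GA} prove that subset selection is minimax over a class of covariances defined by an eigenvalue bound. For a fixed design, \citet{GZF} and \citet{RTZ} give margin conditions that are sufficient, and nearly necessary, for best subset selection to succeed. \citet{ZLY} establish consistency of complexity-penalized criteria under correlation. These results do not determine what the best procedure can do on a given design. General testing theory does not determine it either. Discretizing the models, as in \citet{Birge}, adds a term of the order of their dimension to the upper bound in (\ref{headline}). The pairwise tests of \citet{GJN} require convex hypotheses, and are guaranteed optimal only up to the logarithm of the number of hypotheses.

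A simple example shows the difficulty. Take two models of dimension $s$ whose column spaces contain unit vectors $f$ and $f'$ at a small angle $\theta$, and are otherwise orthogonal. The means $\ell f$ and $\ell f'$ are about $\ell\theta$ apart, so one linear statistic separates them when $\ell\theta\gg\sigma$. However, the difference of the two residual sums of squares has mean about $\ell^2\theta^2$ and carries noise of order $\sigma^2\sqrt s$ from the other directions. Comparing fits therefore requires $\ell\theta\gg s^{1/4}\sigma$. A good procedure must ignore the irrelevant directions. With many models, which directions these are depends on the unknown mean.

We let a prior make this choice. The prior is the law of a random walk which, at each step, picks a model that admissibly predicts its present position and refits that model. Priors defined by Markov chains between models appear in \citet{CSR}, and projections between models in \citet{GR}. The use of an invariant law to neutralize many tests at once goes back to \citet{Levin}; see also \citet{BM}. We apply Stein's identity to a tempered posterior as \citet{LB} and \citet{DT} do for prediction risk, and we use Maurey's random rounding argument \citep{Pisier}. The new step is to combine these so that every term involving the dimension cancels or is negligible.

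Section \ref{methodology} defines the procedure. Section \ref{theory} contains the oracle inequality and the main result, and Section \ref{penalized} treats penalized methods. All proofs are in Appendix \ref{proofs}.

\section{Methodology}\label{methodology}

Let $Y=\mu+\sigma Z$ with $Z\sim\mathrm N_n(0,I_n)$, and let $X$ be an $n\times p$ matrix with columns of unit norm. Let $\cM$ be a family of subsets $M\subset\{1,\dots,p\}$ for which $X_M$ has full column rank, and put $s=\max_{M\in\cM}|M|\ge1$. Write $V_M$ for the column space of $X_M$, with $V_\emptyset=\{0\}$, and $H_M$ for the orthogonal projection onto $V_M$. Norms and distances are Euclidean.

For $i\in M$, let $e_{M,i}$ be a unit vector in $V_M$ orthogonal to $V_{M\setminus\{i\}}$. If $\mu\in V_M$, then $|\ip{e_{M,i}}{\mu}|=\dist(\mu,V_{M\setminus\{i\}})$. Dividing by $\sigma$ gives the size of the $i$th coefficient in units of its least squares standard error.

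\begin{definition}\label{admissibility}
The set of $\eps$-admissible means of model $M$ is
\[
A_M(\eps)=\{\mu\in V_M:\ |\ip{e_{M,i}}{\mu}|\ge\eps\ \text{ for all } i\in M\}.
\]
More generally, an admissibility rule is any collection $\cA=(A_M)_{M\in\cM}$ of nonempty sets $A_M\subset V_M$.
\end{definition}

The set $A_M(\eps)$ compares $M$ with its submodels in the prediction norm. The function $h$ of \citet{WH} compares $M$ with all smaller models in a Dantzig-type norm. For a nonrandom tolerance it defines the rule $A_M=\{X_M\beta:h(\beta)=1\}$, once the models for which this set is empty are discarded. Our oracle inequality and lower bounds hold for every rule. The equivalence (\ref{headline}) is for the sets $A_M(\eps)$.

\begin{definition}\label{effective}
For a collection $\cA$ of nonempty sets, the effective number of models at $u\in\R^n$, and its supremum, are
\[
\cN_\cA(u,\sigma)=\sum_{M\in\cM}\exp\Big\{-\frac{\dist(u,A_M)^2}{2\sigma^2}\Big\},\qquad \cN_\cA(\sigma)=\sup_u\cN_\cA(u,\sigma).
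\]
We write $\cN_\eps$ when $A_M=A_M(\eps)$.
\end{definition}

The function $\cN_\eps(\sigma)$ depends only on $\eps/\sigma$, and is nonincreasing in this ratio.

The procedure has three positive parameters: a noise scale $\tau$, a step length $b$, and a small slack $\delta$. Define
\[
B_M(b)=\{v\in V_M:\ |\ip{e_{M,i}}{v}|\le b\ \text{ for all } i\in M\},\qquad \rho_M=|M|\log\coth\frac{b^2}{4\tau^2}.
\]
With $q=e^{-b^2/(2\tau^2)}$ we have $\rho_M\le 2|M|q/(1-q)$. Let $J_M=b\sum_{i\in M}k_ie_{M,i}$, where the random vector $k\in\mathbb Z^M$ has mass function $e^{-\rho_M}q^{\|k\|_1}$. When $|M|q$ is small, $J_M=0$ with high probability.

Fix a collection $\cD=(D_M)$ with $D_M\supset A_M+B_M(2b)$. Start at $u_0=0$. Given $u_l=u$, choose a model $M_{l+1}=M$ with probability
\[
w_M(u)=\frac{\exp\{-\dist(u,D_M)^2/(8\tau^2)\}}{\cN_\cD(u,2\tau)},
\]
and move to $u_{l+1}=H_Mu+J_M$, using a fresh copy of $J_M$. Let $m$ be independent of this walk, with $P(m=l)=(1-e^{-\delta})e^{-\delta l}$ for $l\ge0$. The \emph{refitting prior} $\Pi$ is the law of $(M_{m+1},u_{m+1})$. It is a proper prior with countable support, and $u_{m+1}\in V_{M_{m+1}}$. The proposed model probabilities are
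\begin{equation}\label{posterior}
r^*(M|y)\ \propto\ \sum_u\Pi(M,u)\exp\Big\{-\frac{\|y-u\|^2}{2\tau^2}\Big\}.
\end{equation}
For the sets $A_M(\eps)$, the default is $b=\eps/4$ and $D_M=A_M(\eps/2)$.

\subsection{Remarks on computation}

The prior does not depend on $y$, and $\sigma$ enters only through the requirement $\tau\ge2\sigma$ below. An upper bound on $\sigma$ is therefore enough. On the other hand, one step of the walk involves all of $\cM$ and distances to nonconvex sets. We do not claim that (\ref{posterior}) can be computed efficiently.

\section{Theoretical results}\label{theory}

\subsection{Discussion of the conditions}

Neither of the following conditions restricts the design.

\begin{condition}\label{cond1}
The likelihood is tempered: $\tau\ge2\sigma$.
\end{condition}

Tempering limits the extent to which the posterior can follow the noise.

\begin{condition}\label{cond2}
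Every subset of a member of $\cM$ belongs to $\cM$.
\end{condition}

For example, $\cM$ may consist of all linearly independent sets of at most $s$ columns, for any $s$ up to the rank of $X$. Condition \ref{cond2} is not used in Theorems \ref{oracle} and \ref{lower}.

\subsection{Main result}

The first lemma explains the role of $J_M$. A displacement within $V_M$ is rewarded by its squared distance from a box, at the cost $\rho_M$ in place of a multiple of $|M|$.

\begin{lemma}\label{rounding}
For every $x\in V_M$,
\begin{equation}\label{round1}
\E\exp\Big\{\frac{2\ip{J_M}{x}-\|J_M\|^2}{2\tau^2}\Big\}\ \ge\ \exp\Big\{\frac{\dist(x,B_M(b))^2}{2\tau^2}-\rho_M\Big\}.
\end{equation}
Consequently, if $\sigma\le\tau$, then
\begin{equation}\label{round2}
\E\exp\Big\{\frac{\dist(\sigma H_MZ,B_M(b))^2}{2\tau^2}\Big\}\le e^{\rho_M}.
\end{equation}
\end{lemma}

The next theorem is the source of our upper bounds for $r^*$. It does not assume that $\mu$ belongs to any of the models.

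\begin{theorem}\label{oracle}
Assume Condition \ref{cond1}, and let $\cA$ be any admissibility rule. For every $\mu\in\R^n$ and every $M\in\cM$,
\[
\E_\mu\log\frac1{r^*(M|Y)}\ \le\ \frac{5\,\dist(\mu,A_M)^2}{4\tau^2}+\sup_{v\in B_M(2b)}\log\cN_\cD(\mu+v,3\tau)+2\rho_M+\delta .
\]
The same holds if the $e_{M,i}$ in the definitions of $B_M$ and $J_M$ are replaced by arbitrary unit vectors in $V_M$.
\end{theorem}

The bound is local. Suppose that $\mu\in A_{M_o}(\eps)$, and take the default choices with $\tau=2\sigma$ and $\delta\to0$. Then $r^*(M_o|Y)\to1$ in probability if $|M_o|e^{-\eps^2/(128\sigma^2)}\to0$ and
\[
\sup_{v\in B_{M_o}(\eps/2)}\ \sum_{M\ne M_o}\exp\Big\{-\frac{\dist(\mu+v,A_M(\eps/2))^2}{72\sigma^2}\Big\}\to0.
\]
Models that are indistinguishable from each other, but far from these points, do no harm. If instead $\mu$ is redundant or dense, the theorem guarantees a share of the probability to each admissible model that approximates it.

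The effective number is also unavoidable.

\begin{theorem}\label{lower}
Let $\cA$ be any admissibility rule, let $r$ be any data-dependent distribution on $\cM$, and fix $u\in\R^n$.
\begin{enumerate}
\item[(a)] For every $\kappa>0$ there is an $M$ with
$\E_u\log\{1/r(M|Y)\}\ge \dist(u,A_M)^2/(2\kappa^2)+\log\cN_\cA(u,\kappa)$.
\item[(b)] $\sup_M\sup_{\mu\in A_M}\E_\mu\log\{1/r(M|Y)\}\ge\log\cN_\cA(u,\sigma)$.
\item[(c)] If a set of models $\widehat{\mathcal C}(Y)$ contains $M$ with probability at least $1-\alpha$ whenever $\mu\in A_M$, then $\E_u|\widehat{\mathcal C}(Y)|\ge(1-\alpha)^2\cN_\cA(u,\sigma/\sqrt2)$.
\end{enumerate}
\end{theorem}

Part (a) shows that an oracle inequality of the form in Theorem \ref{oracle} must pay the logarithm of an effective number at each individual mean.

For a general rule, including that of \citet{WH}, take $\eta\in(0,1)$, $\tau=2\sigma$, $b^2=8\sigma^2\log(s/\eta)$ and $D_M=A_M+B_M(2b)$. The two theorems place the minimax loss between
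\[
\log\cN_\cA(\sigma)\qquad\text{and}\qquad \log\cN_\cD(6\sigma)+4\eta/(1-\eta).
\]
The sets $D_M$ are obtained by letting each coefficient move by $\{32\log(s/\eta)\}^{1/2}$ standard errors. Some enlargement is needed for general rules. If $A_1$ and $A_2$ consist of the vectors of norm at least $\ell$ in two orthogonal $s$-dimensional spaces, then $\cN_\cA(\sigma)\to1$ as $\ell/\sigma\to\infty$. Yet the two cannot be distinguished when $\ell=o(s^{1/4}\sigma)$ \citep{IS}.

For the sets $A_M(\eps)$, enlargement only changes $\eps$ by a constant factor. This leads to the main result. Let $\cR_\eps(\sigma)$ denote the minimax loss in (\ref{headline}).

\begin{theorem}\label{main}
Assume Condition \ref{cond2}. For every design matrix and all $\eps,\sigma>0$,
\[
\log\cN_\eps(\sigma)\ \le\ \cR_\eps(\sigma)\ \le\ \log\cN_\eps(12\sigma)+516\,s\,e^{-\eps^2/(128\sigma^2)}\ \le\ C\log\cN_\eps(C\sigma),
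\]
where $C$ is universal; $C=2^{13}$ suffices. The last bound is attained by a posterior of the form (\ref{posterior}).
\end{theorem}

The theorem covers identifiable and unidentifiable problems alike. For instance, the models with $r^*(M|y)\ge\cN_\eps(C\sigma)^{-C/\alpha}$ form a $1-\alpha$ confidence set by Markov's inequality, and there are at most $\cN_\eps(C\sigma)^{C/\alpha}$ of them. By Theorem \ref{lower}(c), a power of the effective number is necessary.

The case in which the effective number is close to one determines the tolerance at which a single model can be selected. Define
\[
\eps_c=\inf\{\eps>0:\ \cN_\eps(1)\le3/2\},\qquad \inf\emptyset=\infty .
\]
This number depends only on $X$ and $\cM$.

\begin{corollary}\label{threshold}
Assume Condition \ref{cond2}. If $\eps<\sigma\eps_c/\sqrt2$, then every selector errs with probability at least $0.18$ at some $\eps$-admissible mean. If $\eps\ge12L\sigma\eps_c$ with $L\ge1$, then the default procedure with $\tau=\eps/(6L\eps_c)$ and $\delta=(3/4)^{L^2}$ satisfies
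\[
\sup_M\sup_{\mu\in A_M(\eps)}\E_\mu\log\frac1{r^*(M|Y)}\le5\,(3/4)^{L^2}.
\]
\end{corollary}

As a check, let $\cM$ contain all sets of size at most $s$, and suppose that every Gram matrix of at most $2s$ columns has smallest eigenvalue at least $\lambda$. Admissible coefficients have magnitude at least $\eps$, so $\dist(A_M(\eps),A_{M'}(\eps))^2\ge\lambda\eps^2|M\triangle M'|$. Comparing each model with the one nearest to $u$ gives $\cN_\eps(1)\le(1+e^{-\lambda\eps^2/8})^p$. The point $u=0$ gives $\cN_\eps(1)\ge1+pe^{-\eps^2/2}$. Hence $2\log(2p)\le\eps_c^2\le8\lambda^{-1}\log(3p)$, which is the familiar order when $\lambda$ is bounded away from zero.

\section{Comparison with penalized methods}\label{penalized}

\begin{definition}\label{magnitude}
A selector is magnitude-based if it maximizes scores $S_M(X_M'y)$ over $M\in\cM$, with ties broken in a fixed order, and if $S_M$ depends only on the absolute values of its arguments whenever $X_M'X_M=I$. The scores may depend on $X$, $\eps$ and $\sigma$.
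\end{definition}

This class contains least squares with an arbitrary penalty $\mathrm{pen}(|\beta_1|,\dots,|\beta_p|)$: take $S_M$ to be $\|y\|^2$ minus the infimum of the criterion over vectors with support $M$. It therefore contains best subset selection, the LASSO and SCAD, with any fixed tuning. For known $\sigma$ it also contains the posterior mode over models under $g$-priors, symmetric spike-and-slab priors, and the nonlocal priors of \citet{JR}.

\subsection{A design on which every such selector fails}

\begin{theorem}\label{gap}
For every $s\ge200$ there is a design, with $\cM$ the family of all sets of size at most $s$ and with $\eps_c<\infty$, for which the following holds. If $\eps\le s^{1/4}\sigma\eps_c/100$, then every magnitude-based selector errs with probability at least $1/5$ at some $\eps$-admissible mean.

The design has $p=s(1+2^{s-1})$ columns. For scores of the form $\|H_My\|^2-\mathrm{pen}(M)$, the conclusion holds for a design with $p=2s$.
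\end{theorem}

At $\eps=s^{1/4}\sigma\eps_c/100$, Corollary \ref{threshold} shows that the loss of $r^*$ is at most a constant times $e^{-c\sqrt s}$, for a universal $c>0$. The refitting prior escapes Theorem \ref{gap} because it is not symmetric under changes of sign of the coefficients.

\subsection{The exponent is sharp}

\begin{theorem}\label{sharp}
Assume Condition \ref{cond2}. There is a universal $C'$ such that, for every design and every $\eps\ge C's^{1/4}\sigma\eps_c$, the magnitude-based selector minimizing
\[
\dist\big(y,A_M(3\eps/4)\big)^2+\sigma^2|M|
\]
errs with probability at most $1/100$ at every $\eps$-admissible mean.
\end{theorem}

In the worst case, then, relying on magnitudes costs a factor of order $s^{1/4}$ in signal strength, or $\sqrt s$ in the number of replications of the experiment.

\section{Concluding remarks}

The heuristic that admissibility works by leaving few competing models has an exact form. The relevant count is local, it is weighted by a Gaussian kernel, and it determines the best model probabilities on every design. The proof of Theorem \ref{oracle} uses only that each model is a linear subspace, so it also applies to grouped covariates and other finite families of linear hypotheses.

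Several problems are left open. The constants are not optimized, and the proof depends on Gaussian errors through Stein's identity. For general admissibility rules, the upper and lower bounds differ by the enlargement described after Theorem \ref{lower}. We do not know whether it can be omitted when the sets $A_M$ are convex. Finally, it would be useful to find classes of designs for which the refitting posterior can be sampled efficiently.

\appendix
\section{Proofs}\label{proofs}

\pf{Lemma \ref{rounding}}
Drop the subscript $M$. Let $\bar x$ be the projection of $x$ onto the polyhedron $B(b)$, and put $v=x-\bar x$. The optimality conditions give $v=\sum_i\lambda_ie_i$ with $\lambda_i\ip{e_i}{\bar x}=b|\lambda_i|$. Hence
\[
2\ip vx-\|v\|^2=\|v\|^2+2b\|\lambda\|_1 .
\]
Independently for each $i$, round $\lambda_i/b$ at random to an adjacent integer $\tilde k_i$ with mean $\lambda_i/b$. Then $\E|\tilde k_i|=|\lambda_i|/b$ and $\mathrm{Var}(\tilde k_i)\le|\lambda_i|/b$. Since the $e_i$ are unit vectors, $\tilde v=b\sum_i\tilde k_ie_i$ satisfies $\E\tilde v=v$ and $\E\|\tilde v\|^2\le\|v\|^2+b\|\lambda\|_1$. Therefore
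\[
\E\big\{2\ip{\tilde v}{x}-\|\tilde v\|^2-b^2\|\tilde k\|_1\big\}\ge\|v\|^2 .
\]
Some integer vector makes the expression in braces at least $\|v\|^2$. Its contribution alone to the left side of (\ref{round1}) is at least the right side.

For (\ref{round2}), put $x=\sigma HZ$ in (\ref{round1}) and integrate over $Z$. Given $J$, the left side has expectation $\exp\{(\sigma^2/\tau^2-1)\|J\|^2/(2\tau^2)\}\le1$.
\done

\pf{Theorem \ref{oracle}}
Write $H=H_M$, $Q=I_n-H$, $B=B_M(b)$, $\rho=\rho_M$ and $\Delta=\dist(\mu,A_M)$. Only the unit length of the vectors $e_{M,i}\in V_M$ will be used.

\emph{Step 1: reduction to one step of the walk.} Let $\nu$ be the law of $u_m$. Because $m$ is geometric,
\begin{equation}\label{subinvariant}
\sum_{M'}\Pi(M',u)=\sum_{l\ge0}(1-e^{-\delta})e^{-\delta l}P(u_{l+1}=u)\le e^{\delta}\nu(u).
\end{equation}
Put $\varphi(x)=\exp\{-\|x\|^2/(2\tau^2)\}$, and define
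\[
F(y)=\sum_u\nu(u)\varphi(y-u),\qquad \nu(u|y)=\frac{\nu(u)\varphi(y-u)}{F(y)},\qquad \Lambda(y,u)=\frac{\E\varphi(y-Hu-J_M)}{\varphi(y-u)}.
\]
By (\ref{subinvariant}), the normalizing constant in (\ref{posterior}) is at most $e^\delta F(y)$. Thus
\[
r^*(M|y)\ge e^{-\delta}\sum_u\nu(u|y)\,w_M(u)\,\Lambda(y,u).
\]
Given $Y$, draw $U$ from $\nu(\cdot|Y)$. Jensen's inequality yields
\begin{equation}\label{jensen}
\E\log\frac1{r^*(M|Y)}\le\delta+\E\log\frac1{w_M(U)}-\E\log\Lambda(Y,U).
\end{equation}

To justify the expectations below, note that $\nu(0)>0$ and
\[
\sum_u\frac{\nu(u|y)}{\varphi(y-u)}=\frac1{F(y)}\le\frac1{\nu(0)\varphi(y)}.
\]
Jensen's inequality then gives $\E(\|y-U\|^2\mid Y=y)\le\|y\|^2+2\tau^2\log\{1/\nu(0)\}$. So the conditional mean and covariance of $U$ grow at most polynomially in $y$.

\emph{Step 2: the gain from refitting.} Splitting the squared norms along $V_M$ and its orthogonal complement, and applying (\ref{round1}) with $x=H(y-u)$, we obtain
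\begin{equation}\label{gain}
2\tau^2\log\Lambda(y,u)\ge\|Qu\|^2-2\ip{Qu}{y}+\dist(H(y-u),B)^2-2\tau^2\rho .
\end{equation}
At $(Y,U)$ the first two terms on the right equal
\[
\|Q(U-\mu)\|^2-\|Q\mu\|^2-2\sigma\ip{QU}{Z}.
\]
The smooth map $y\mapsto\E(U|Y=y)$ has Jacobian $\tau^{-2}\mathrm{Cov}(U|Y=y)$. Stein's identity and Condition \ref{cond1} give
\[
\sigma\,\E\ip{QU}{Z}=\frac{\sigma^2}{\tau^2}\,\E\,\tr\{Q\,\mathrm{Cov}(U|Y)\}\le\frac14\,\E\|Q(U-\mu)\|^2 .
\]
Since $\|Q\mu\|\le\Delta$, it follows from (\ref{gain}) that
\begin{equation}\label{gain2}
2\tau^2\,\E\log\Lambda(Y,U)\ge\tfrac12\E\|Q(U-\mu)\|^2+\E\,\dist(H(Y-U),B)^2-\Delta^2-2\tau^2\rho .
\end{equation}

Let $\bar U$ be the projection of $U$ onto $\mu+2B$, and put $d=\|U-\bar U\|$. We have $H(U-\mu)=\sigma HZ-H(Y-U)$, and $B$ is symmetric and convex. Therefore
\[
d^2\le\|Q(U-\mu)\|^2+2\,\dist(H(Y-U),B)^2+2\,\dist(\sigma HZ,B)^2 .
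\]
By (\ref{round2}) and Jensen's inequality, $\E\,\dist(\sigma HZ,B)^2\le2\tau^2\rho$. Combining these two facts with (\ref{gain2}) gives
\begin{equation}\label{gain3}
-\E\log\Lambda(Y,U)\le-\frac{\E d^2}{4\tau^2}+\frac{\Delta^2}{2\tau^2}+2\rho .
\end{equation}

\emph{Step 3: the cost of choosing $M$.} Because $D_M\supset A_M+2B$,
\[
\dist(U,D_M)^2\le(d+\Delta)^2\le\tfrac65d^2+6\Delta^2 .
\]
For every $M'$, the triangle inequality gives $\dist(U,D_{M'})^2\ge\frac49\dist(\bar U,D_{M'})^2-\frac45d^2$. Hence
\[
\log\cN_\cD(U,2\tau)\le\log\cN_\cD(\bar U,3\tau)+\frac{d^2}{10\tau^2}.
\]
By the definition of $w_M$,
\begin{equation}\label{cost}
\log\frac1{w_M(U)}\le\frac{d^2}{4\tau^2}+\frac{3\Delta^2}{4\tau^2}+\sup_{v\in2B}\log\cN_\cD(\mu+v,3\tau).
\end{equation}
Substitute (\ref{gain3}) and (\ref{cost}) into (\ref{jensen}). The terms in $\E d^2$ cancel, and the theorem follows.
\done

\pf{Theorem \ref{lower}}
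(a) Jensen's inequality gives $\sum_M\exp\{\E_u\log r(M|Y)\}\le1$. If the asserted inequality failed for every $M$, this sum would exceed one.

(b) Choose $\mu_M\in A_M$, and put $z_M=\exp\{-\|\mu_M-u\|^2/(2\sigma^2)\}$ and $\pi_M=z_M/\sum_{M'}z_{M'}$. Consider two laws for the pair $(M,Y)$. Under the first, $M\sim\pi$ and $Y\sim\mathrm N_n(\mu_M,\sigma^2I_n)$. Under the second, $Y\sim\mathrm N_n(u,\sigma^2I_n)$ and $M\sim r(\cdot|Y)$. The Kullback--Leibler divergence of the first from the second is
\[
\sum_M\pi_M\E_{\mu_M}\log\frac1{r(M|Y)}-\log\sum_Mz_M ,
\]
and it is nonnegative. Now let $\|\mu_M-u\|$ decrease to $\dist(u,A_M)$.

(c) For $\mu\in A_M$, the Cauchy--Schwarz inequality gives
\[
(1-\alpha)^2\le P_\mu(M\in\widehat{\mathcal C})^2\le P_u(M\in\widehat{\mathcal C})\,e^{\|\mu-u\|^2/\sigma^2}.
\]
Optimize over $\mu$ and sum over $M$.
\done

\medskip
The next lemma is used to absorb the remainder term in Theorem \ref{main}.

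\begin{lemma}\label{submodels}
Under Condition \ref{cond2}, $\log\cN_\eps(0,\sigma)\ge x/11$, where $x=s\exp(-2^{17}\eps^2/\sigma^2)$.
\end{lemma}

\pf{Lemma \ref{submodels}}
Fix $M^*\in\cM$ of size $s$, an integer $1\le k\le s$, and a set $M\subset M^*$ of size $k$. Let $G$ be a standard Gaussian vector in $V_M$. If $M'\subset M$ and $|M'|\le k/2$, then $\dist(G,V_{M'})^2$ is chi-squared with at least $k/2$ degrees of freedom. Its Laplace transform at $2^{15}$ gives
\[
P\{\dist(G,V_{M'})^2\le2^{-16}k\}\le e^{k/2}16^{-k}.
\]
The union of these events over $M'$ has probability at most $(\sqrt e/8)^k<1/4$. Also $P(\|G\|^2>2k)\le1/2$. Multiplying a suitable realization of $G$ by $2^8\eps$, we find $v\in V_M$ such that
\[
\|v\|^2\le2^{17}\eps^2k,\qquad \dist(v,V_{M'})^2>\eps^2k\quad\text{whenever } M'\subset M,\ |M'|\le k/2 .
\]

Start from $M'=M$. As long as $H_{M'}v\notin A_{M'}(\eps)$, remove an index $i$ with $|\ip{e_{M',i}}{v}|<\eps$. Each removal increases $\dist(v,V_{M'})^2$ by less than $\eps^2$. The process therefore stops at a set $M'\subset M$ with
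\[
|M'|>k/2,\qquad \dist(0,A_{M'}(\eps))^2\le\|H_{M'}v\|^2\le2^{17}\eps^2k .
\]
A set of size greater than $k/2$ lies in at most a fraction $(k/s)^{k/2}$ of the $k$-subsets of $M^*$. As $M$ varies, we thus obtain at least $(s/k)^{k/2}$ distinct nonempty sets $M'$. Counting the empty model as well,
\[
\cN_\eps(0,\sigma)\ge1+(s/k)^{k/2}e^{-2^{16}k\eps^2/\sigma^2}=1+(x/k)^{k/2}.
\]
If $x\ge e$, take $k=\lfloor x/e\rfloor$, so that the logarithm is at least $k/2\ge x/(4e)\ge x/11$. If $x<e$, take $k=1$ and use $\log(1+\sqrt x)\ge x/11$.
\done

\pf{Theorem \ref{main}}
The lower bound is Theorem \ref{lower}(b). For the upper bound take $\tau=2\sigma$, and put $q=e^{-\eps^2/(128\sigma^2)}$.

Suppose that $\eps\ge\sigma$, and use the default choices. Then $\cN_\cD(3\tau)=\cN_{\eps/2}(6\sigma)=\cN_\eps(12\sigma)$. Since $1-q\ge1/129$, we have $2\rho_M\le4sq/(1-q)\le516sq$. For $\mu\in A_M(\eps)$, Theorem \ref{oracle} bounds the loss by
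\begin{equation}\label{twoterm}
\log\cN_\eps(12\sigma)+516sq+\delta .
\end{equation}

Suppose next that $\eps<\sigma$. In the definitions of $B_M$ and $J_M$, replace the $e_{M,i}$ by an orthonormal basis of $V_M$. Take $b=2\sigma$ and $D_M=A_M(\eps)+B_M(4\sigma)$. The cube $B_M(4\sigma)$ has radius at most $4\sigma\sqrt s$, so
\[
\dist(u,D_M)^2\ge\tfrac12\dist(u,A_M(\eps))^2-16\sigma^2s .
\]
Hence $\log\cN_\cD(6\sigma)\le\log\cN_\eps(12\sigma)+2s/9$. Moreover $2\rho_M\le2s\log\coth(1/4)\le3s$ and $q>0.99$. So (\ref{twoterm}) holds in this case too.

Letting $\delta\to0$ proves the second inequality of the theorem. Lemma \ref{submodels}, applied at noise level $2^{12}\sigma$, gives $sq\le11\log\cN_\eps(2^{12}\sigma)$. This proves the third inequality. With $\delta=\log\cN_\eps(\sigma)>0$, the bound (\ref{twoterm}) is at most $5678\log\cN_\eps(2^{12}\sigma)$, which proves the last assertion.
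\done

\pf{Corollary \ref{threshold}}
If $\eps<\sigma\eps_c/\sqrt2$, then $\cN_\eps(\sigma/\sqrt2)>3/2$. Apply Theorem \ref{lower}(c) to the singleton containing the selected model. The maximal error probability is at least $1-\sqrt{2/3}>0.18$.

Now let $\eps_c<\infty$. We have $\cN_\eps(1)=\sup_u\sum_Mz_M(u)^{\eps^2}$, where $z_M(u)=\exp\{-\dist(u,A_M(1))^2/2\}\in[0,1]$. This is continuous in $\eps>0$. The empty model and $s$ singletons give $\cN_\eps(0,1)\ge1+se^{-\eps^2/2}$. It follows that
\begin{equation}\label{critical}
\cN_{\eps_c}(1)\le3/2,\qquad e^{-\eps_c^2/2}\le1/(2s).
\end{equation}
In a sum of nonnegative terms with total at most $3/2$, all terms but the largest are at most $3/4$. Therefore
\[
\cN_\cD(3\tau)=\cN_{L\eps_c}(1)\le1+\tfrac32(3/4)^{L^2-1}=1+2(3/4)^{L^2}.
\]
Next, $b^2/(2\tau^2)=\frac98L^2\eps_c^2$, so $e^{-b^2/(2\tau^2)}\le(2s)^{-2L^2}$ by (\ref{critical}). This gives $2\rho_M\le\frac{16}34^{-L^2}\le2(3/4)^{L^2}$. Finally, $\tau\ge2\sigma$ by the assumption on $\eps$, and Theorem \ref{oracle} completes the proof.
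\done

\pf{Theorem \ref{gap}}
By scaling, take $\sigma=1$. Put $K=s^{1/4}/10$ and $\eps=R-1$, where $R$ will be large in terms of $s$. We construct a design with $\eps_c\le10\eps/K$ on which the selectors fail at tolerance $\eps$. They then fail at every smaller tolerance, because the admissible sets only grow.

\emph{Step 1: the design.} Let $\xi$ range over the vectors in $\{-1,1\}^s$ with $\xi_1=1$. Let $\R^n$ be the orthogonal sum of $E_0=\R^s$ and, for each $\xi$, a line with unit vector $w_\xi$ and a space $E_\xi$ of dimension $s-1$. Define
\[
z_\xi=R\xi+\mathbf 1\in E_0,\qquad f_\xi=\frac{z_\xi+Kw_\xi}{\|z_\xi+Kw_\xi\|}.
\]
The block $M_0$ of columns is the standard basis of $E_0$. The block $M_\xi$ has columns $s^{-1/2}f_\xi+g_{\xi,i}$ for $1\le i\le s$, where the fixed vectors $g_{\xi,i}\in E_\xi$ have Gram matrix $I_s-\mathbf 1\mathbf 1'/s$. Each block is orthonormal, the columns of $M_\xi$ sum to $\sqrt s f_\xi$, and $X$ is invertible. Reading off coefficients shows that
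\[
\mu^0_\xi:=z_\xi\in A_{M_0}(\eps),\qquad \mu^1_\xi:=z_\xi+Kw_\xi\in A_{M_\xi}(\eps).
\]

\emph{Step 2: the critical tolerance.} As $R\to\infty$, $f_\xi\to\xi/\sqrt s$. A null vector of the limiting design is constant on each block $M_\xi$, say equal to $c_\xi$, and equals $-\sum_\xi c_\xi\xi$ on $M_0$. No two of the $\xi$ are proportional. So the only dependent sets of at most $2s$ limiting columns are the sets $M_0\cup M_\xi$.

Call two distinct models in $\cM$ \emph{partners} if their union is one of these sets, in which case they partition it. An $\eps$-admissible mean has all its coefficients at least $\eps$ in magnitude. Hence, for large $R$, the admissible sets of distinct models that are not partners are at distance at least $c_s\eps$, where $c_s>0$ does not depend on $R$.

For partners, a difference of admissible means is $X\gamma$, where $\gamma$ is supported on $M_0\cup M_\xi$ and has all these entries at least $\eps$ in magnitude. Let $\bar\gamma$ be the average of $\gamma$ over $M_\xi$. If $|\bar\gamma|\le\eps/2$, the component of $X\gamma$ in $E_\xi$ has norm at least $\eps/2$. Otherwise its component along $w_\xi$ has magnitude at least
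\[
\frac{\eps\sqrt s\,K}{2\|z_\xi+Kw_\xi\|}\ \longrightarrow\ \frac K2 .
\]
So for large $R$ the distance is at least $K/3$.

Every model other than $M_0$ has at most one partner. Among any three models, two are therefore not partners. For any $u$, the second nearest admissible set is thus at distance at least $K/6$, and the third nearest is at distance at least $c_s\eps/2$. For large $R$,
\[
\cN_\eps(K/10)\le1+e^{-100/72}+|\cM|\,e^{-100c_s^2\eps^2/(8K^2)}\le3/2 .
\]
This proves $\eps_c\le10\eps/K$.

\emph{Step 3: a coupling.} Let a magnitude-based selector have error at most $\alpha$ at all the means $\mu_\xi^0$ and $\mu_\xi^1$. Draw $\xi$ uniformly and $a\sim\mathrm N_s(\xi,I_s)$. Then draw $\xi'$ independently from the conditional law of $\xi$ given $a$. The pairs $(\xi,a)$ and $(\xi',a)$ have the same law.

Let $Y$ and $Y'$ have $E_0$-components $\xi\circ(R\mathbf 1+a)$ and $\xi'\circ(R\mathbf 1+a)$, where $\circ$ is the coordinatewise product. Given $\xi$, the first is $\mathrm N_s(z_\xi,I_s)$, and given $\xi'$, the second is $\mathrm N_s(z_{\xi'},I_s)$. Fill in the other components with independent standard Gaussian noise. In experiment I, add $Kw_{\xi'}$ to $Y'$, so that the means are $\mu^0_\xi$ and $\mu^1_{\xi'}$. In experiment II, add $Kw_\xi$ to $Y$ instead, so that the means are $\mu^1_\xi$ and $\mu^0_{\xi'}$.

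The $E_0$-components of $Y$ and $Y'$ have the same absolute values, so $M_0$ receives the same score from both. Let $\mathcal E$ be the event that $M_{\xi'}$, scored on $Y'$, ranks strictly above $M_\xi$, scored on $Y$, using the fixed order for ties. If both selections are correct, then $\mathcal E$ occurs in experiment I and fails in experiment II. Therefore
\begin{equation}\label{twoexp}
P_{\mathrm I}(\mathcal E)-P_{\mathrm{II}}(\mathcal E)\ge1-4\alpha .
\end{equation}

\emph{Step 4: the experiments are close.} The event $\mathcal E$ is determined by $\xi$, $\xi'$, the noise in $E_\xi$ and $E_{\xi'}$, and the two statistics $\ip{\mu^1_\xi}{Y}$ and $\ip{\mu^1_{\xi'}}{Y'}$. Put
\[
T=\ip{R\mathbf 1+\xi}{R\mathbf 1+a}+K\zeta,\qquad T'=\ip{R\mathbf 1+\xi'}{R\mathbf 1+a}+K\zeta',
\]
where $\zeta$ and $\zeta'$ are the noise along $w_\xi$ in $Y$ and along $w_{\xi'}$ in $Y'$. The two statistics equal $(T,T'+K^2)$ in experiment I and $(T+K^2,T')$ in experiment II.

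Let $I=\{i:\xi_i\ne\xi_i'\}$ and $j=|I|$, and note that $1\notin I$. When $j\ge1$, define $h\in\R^s$ by
\[
h_i=\frac{K^2\xi_i}{j}\quad(i\in I),\qquad h_1=-\frac{R}{R+1}\,\frac{K^2}{j}\sum_{i\in I}\xi_i,
\]
with all other entries zero. Then $\ip{R\mathbf 1+\xi}{h}=K^2$ and $\ip{R\mathbf 1+\xi'}{h}=-K^2$. Replacing $a$ by $a+h$ thus turns the statistics of experiment I into those of experiment II.

Given $(\xi,\xi')$, the coordinates of $a$ are independent. The first is $\mathrm N(1,1)$, and the $i$th, for $i\ge2$, has density proportional to
\[
\exp\{-t^2/2+(\xi_i+\xi_i')t\}/\cosh t .
\]
Each negative log-density has second derivative at most $2$, and its first derivative has mean zero. By Taylor's theorem, the Kullback--Leibler divergence between the conditional laws of $a$ and $a+h$ is at most $\|h\|^2$. By Pinsker's inequality, their total variation distance is at most $\|h\|/\sqrt2$. Given $I$, the signs $(\xi_i)_{i\in I}$ are independent and uniform, so $\E(\|h\|^2|I)\le2K^4/j$. The average distance given $I$ is therefore at most $K^2/\sqrt j$.

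Finally, $j$ is binomial with $s-1$ trials. Its success probability is at least the Bayes error for estimating $\xi_i$ from $a_i$, which is $\Phi(-1)>1/7$. Chebyshev's inequality gives $P\{j<(s-1)/14\}\le28/(s-1)$. For $s\ge200$, (\ref{twoexp}) now yields
\[
1-4\alpha\le\frac{28}{s-1}+\frac{\sqrt s}{100}\sqrt{\frac{14}{s-1}}<\frac15 ,
\]
so $\alpha>1/5$.

\emph{Step 5: penalties on the support.} Keep only $M_0$ and one block $M_\xi$. This does not increase $\eps_c$. Write $z=z_\xi$, $\hat z=z/\|z\|$ and $f=f_\xi$. The selector ranks these two models by comparing with a constant the statistic
\[
\|H_{M_0}Y\|^2-\|H_{M_\xi}Y\|^2=W+\Gamma,\qquad W=\ip{\hat z-f}{Y}\ip{\hat z+f}{Y}.
\]
Under both $\mu_\xi^0$ and $\mu_\xi^1$, the variable $\Gamma$ is independent of $W$ and is a difference of independent $\chi^2_{s-1}$ variables. Its density is at most $\{4\pi(s-3)\}^{-1/2}$, by Stirling's bound for the $\chi^2_{s-1}$ density at its mode.

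Under either mean, $\|\hat z-f\|\le K/\|z\|$ and $|\E\ip{\hat z-f}{Y}|\le K^2/(2\|z\|)$. By the Cauchy--Schwarz inequality, for large $R$,
\[
\E|W|\le\frac K{\|z\|}\sqrt{1+K^2/4}\cdot2\sqrt{\|z\|^2+K^2+1}\le K^2+2 .
\]
The probabilities of ranking $M_0$ above $M_\xi$ under the two means therefore differ by at most $2(K^2+2)\{4\pi(s-3)\}^{-1/2}<1/10$. Hence one of the two error probabilities exceeds $0.45$.
\done

\pf{Theorem \ref{sharp}}
When $X_M'X_M=I$, the set $A_M(3\eps/4)$ is invariant under changes of sign of the coefficients. So the selector is magnitude-based.

Take $\sigma=1$ and $C'\ge8$, and put $\kappa=\eps/(2\eps_c)\ge C's^{1/4}/2$. Fix $\mu\in A_{M_o}(\eps)$, and let $d_M=\dist(\mu,A_M(\eps/2))$. By (\ref{critical}), $\cN_{\eps/2}(\mu,\kappa)\le3/2$. Hence
\begin{equation}\label{localsum}
\sum_{M\ne M_o}e^{-d_M^2/(2\kappa^2)}\le\frac12,\qquad d_M\ge\kappa\quad(M\ne M_o).
\end{equation}
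Let $W_M=\dist(H_MZ,B_M(\eps/4))^2$. Apply (\ref{round2}) with $\tau=1$ and $b=\eps/4$. Since $e^{-\eps^2/32}\le(2s)^{-4}$ by (\ref{critical}), we have $\rho_M\le1$, and so $\E e^{W_M/2}\le e$.

The inclusions $A_M(\eps)+B_M(\eps/4)\subset A_M(3\eps/4)$ and $A_M(3\eps/4)+B_M(\eps/4)\subset A_M(\eps/2)$ give
\begin{align*}
\dist(H_{M_o}Y,A_{M_o}(3\eps/4))^2&\le W_{M_o},\\
\dist(H_MY,A_M(3\eps/4))^2&\ge\tfrac12\dist(H_M\mu,A_M(\eps/2))^2-W_M .
\end{align*}
Write $Q_M=I_n-H_M$, so that $d_M^2=\|Q_M\mu\|^2+\dist(H_M\mu,A_M(\eps/2))^2$. The criterion of $M$ minus that of $M_o$ is at least
\[
\tfrac12d_M^2+2\ip{Q_M\mu}{Z}+\big(\|H_{M_o}Z\|^2-|M_o|\big)-\big(\|H_MZ\|^2-|M|\big)-W_M-W_{M_o}.
\]
For this to be nonpositive, one of the five random terms must have magnitude at least $d_M^2/10$. The first is Gaussian with variance at most $4d_M^2$. The next two are centered chi-squared variables with at most $s$ degrees of freedom. The last two have the exponential moment just established. The Gaussian tail bound, Bernstein's inequality and Markov's inequality therefore bound the probability by
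\[
c_1\exp\{-c_2\min(d_M^2,\,d_M^4/s)\},
\]
with universal $c_1,c_2>0$. Since $d_M\ge\kappa\ge C's^{1/4}/2$, the minimum is at least $(C'/2)^2d_M^2/\kappa^2$. Put $L=c_2C'^2/2$, and take $C'$ large enough that $L\ge1$. By (\ref{localsum}), the total error probability is at most
\[
c_1\sum_{M\ne M_o}\big(e^{-d_M^2/(2\kappa^2)}\big)^{L}\le c_12^{-L}.
\]
This is below $1/100$ for a sufficiently large universal $C'$.
\done

\end{document}
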